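\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\tF}{\widetilde{\bm{F}}}
\newcommand{\tf}{\widetilde{\bm{f}}}
\newcommand{\bH}{\mathbf{H}}
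\newcommand{\bW}{\mathbf{W}}
\newcommand{\df}{\delta_{\mathrm{f}}}
\newcommand{\te}{\widetilde\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A short proof of asymptotic normality for\\ conditional screening by neural factor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a covariate matters once latent factors are accounted for can be tested through the smoothed partial derivative of a neural network regression fit. The main theorem of Fan, Wang and Zhao (2024) gives the null distributions of three such tests. We prove it from a single elementary symmetrization inequality, without chaining, peeling or concentration inequalities for suprema. The regression estimator and the score estimator each minimize a squared norm plus a linear noise term. We bound the two noise terms by a fixed fraction of the squared norm. These bounds give the rates of both estimators and, with the estimators exchanged, also control the remainder of the test statistic. The estimators, the rate condition and the conclusions are unchanged. We state explicitly three conditions that the original proof uses but does not list. One of them concerns the design, and we show by a counterexample that the theorem is false without it.
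\end{abstract}

\section{Introduction}

\subsection{Background}

Marginal screening \citep{FL08} and its conditional version \citep{BFV16} examine a large set of predictors one at a time. When the predictors share latent factors, it is natural to condition on the factors, which can be replaced by observable proxies in a neural network regression \citep{FG24}. \citet{FWZ24}, henceforth FWZ, built a screening test on this idea. They fit a deep ReLU network, correct it along an estimated score function, smooth its partial derivative, and evaluate the empirical moment generating function of the result. Their main result, Theorem~3.5, says that this statistic is asymptotically normal under the null, and gives the limits of its supremum and integrated-square versions.

The proof in FWZ has several layers. Two weighted empirical process inequalities are derived by peeling, entropy integrals and a Talagrand-type inequality (their Propositions~B.7 and~B.8). These give rates for three estimators (Theorems~3.1, 3.2 and~3.4). The corrected estimator is then shown to be nearly optimal under infinitesimal perturbations (Proposition~3.3). Finally, a sieve argument in the manner of \citet{CLS14} turns this near-optimality into a linear expansion (Section~C.5).

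The problem also belongs to debiased machine learning. The correction is a targeted update \citep{VR06,CNQS22}, and the score is estimated by Riesz regression \citep{CNQS21}; see \citet{VBKL25} for a general treatment. When the sample is not split, as here, the remainder is usually controlled by localized empirical process bounds \citep{FLM21,CNSS21,CC26} or by a stability assumption \citep{CSA22}. In learning theory, \citet{LRS15} showed that localization for the square loss can be replaced by subtracting a quadratic \emph{offset} from the empirical process; see also \citet{ZH18}. We use their device.

\subsection{Our method and contribution}

Write each estimator as its target plus an error $v$. Up to terms free of $v$, the regression loss and the score loss are
\[
\|v\|_n^2-2A_n(v)\qquad\text{and}\qquad \|v\|_n^2-2B_n(v),
\]
where $\|\cdot\|_n$ is the empirical norm and $A_n$, $B_n$ are linear. One symmetrization lemma shows that $|A_n(v)|$ and $|B_n(v)|$ are at most $\|v\|_n^2/4$ plus a negligible term, uniformly in $v$. The two convergence rates follow at once. By the usual identity for targeted estimators, the remainder of the linearized statistic consists of $A_n$ at the \emph{score} error, $B_n$ at the \emph{regression} error, and the inner product of the two errors. The bounds already obtained therefore finish the proof. Our contributions are the following.

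\begin{enumerate}[wide,labelindent=0pt,label=\arabic*)]
\item We prove the null distribution theorem along these lines. Neither the offset device nor the identity is new. The saving comes from using the same two bounds for the rates and for the remainder. We need no perturbation argument, no $t$-dependent score function, and no entropy bound for corrected estimators, products or exponentials. We use no result of FWZ. Like them, we take from the literature an approximation bound and a counting bound for ReLU networks, both of which are deterministic.

\item We correct the statement. Lemma~A.1 of FWZ says that smoothed differentiation has norm $O(1/h)$ on $L_2(\PP)$, where $h$ is the bandwidth. This holds under a standard density condition, but it does not follow from their assumptions. We give a null model that satisfies all of their assumptions and in which the supremum test rejects with probability tending to one. Some additional hypothesis is thus unavoidable, and ours is the very bound on which their proof relies. Assumption~\ref{ass:tacit} lists it together with two minor conditions that their proof also uses.
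\end{enumerate}

\subsection{Notations, conventions, and organization}

The observations are i.i.d.\ with law $\PP$, which may depend on $n$, and $\Pn$ is their empirical law. We write $\PP\phi=\int\phi\rmd\PP$, $\|\phi\|^2=\PP\phi^2$, $\|\phi\|_n^2=\Pn\phi^2$ and $\langle\phi,\psi\rangle_n=\Pn(\phi\psi)$. All constants are independent of $n$, which is taken to be large. The positive constants $c$ and $C$ may change from line to line, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. An inequality holds \emph{uniformly in $v$} if its $O_P$ term does not depend on $v$. Suprema over networks are measurable, since they can be restricted to rational weights.

Section~\ref{sec:setup} describes the tests, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the lettered sections after the references. The whole proof of the main theorem is in Sections~\ref{app:prelim} and~\ref{app:main}.

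\section{Derivative estimator and test statistics}\label{sec:setup}

\subsection{The model and the null hypothesis}

We observe a response $Y$ and predictors $\bX=\mathbf{B}\bF+\bu\in\RR^d$, where $\bF\in\RR^r$ is latent and $\EE[\bu\mid\bF]=\bm 0$. For the coordinate $j$ being screened, write
\[
Y=m_0(\bF,X_j)+\epsilon,\qquad m_0(\bF,X_j)=\EE[Y\mid\bF,X_j].
\]
The null hypothesis $H_0$ is that $\partial m_0(\bm f,x)/\partial x=0$ on $\RR^{r+1}$. Given a fixed matrix $\bW\in\RR^{d\times\bar r}$, let $\tF=d^{-1}\bW^\top\bX$ and $\bH=d^{-1}\bW^\top\mathbf{B}$, and let $\bH^\dagger$ be the pseudo-inverse of $\bH$. The regressors are $\bZ=(\tF,X_j)$, with generic value $\bz=(\tf,x)$.

Let $\Fn$ be the class of fully connected ReLU networks on $\RR^{\bar r+1}$ with $L$ hidden layers of width $k_0$, followed by the truncation $T_M$ to $[-M,M]$. For $X_j\in[-b,b]$, a kernel $K$ and a bandwidth $h$, the smoothed derivative on the interior region is
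\[
Dv(\tf,x)=\ind\{|x|\le b-h\}\,\frac1h\int_{-1}^1v(\tf,x-ah)\,\dot K(a)\rmd a .
\]
The two targets of estimation are $g_0(\tf,x)=T_M\{m_0(\bH^\dagger\tf,x)\}$ and the score function $\alpha_0$, written $\alpha_n^{\mathrm{null}}$ in FWZ. The latter is defined by
\begin{equation}\label{eq:riesz}
\PP(Dv)=\PP(\alpha_0v)\quad\text{for all bounded measurable }v:\RR^{\bar r+1}\to\RR .
\end{equation}

\subsection{Estimators and test statistics}

Let $\wh g$ minimize $\Pn(Y-g)^2$ over $g\in\Fn$, and let $\wh\alpha$ minimize $\Pn(\alpha^2-2D\alpha)$ over $\alpha\in\Fn$. We allow an optimization error of $1/n$ in both, so the minima need not be attained. The corrected estimator is
\begin{equation}\label{eq:update}
\check g=\wh g+\wh\delta\,\wh\alpha,\qquad \wh\delta=\langle Y-\wh g,\wh\alpha\rangle_n/\|\wh\alpha\|_n^2 .
\end{equation}
Fix a truncation function $\Psi$, a set $\calT_\delta=[-T,-\delta]\cup[\delta,T]$ with $0<\delta<T$, and an integrable weight $w$ on $\calT_\delta$ with non-zero integral. The three statistics are
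\[
\check\eta_t=\Pn\big[\exp\{t\,\Psi(D\check g)\}-1\big],\qquad
\wh Z=\sqrt n\sup_{t\in\calT_\delta}\Big|\frac{\check\eta_t}{t}\Big|,\qquad
\wh\chi^2=\frac{n\int_{\calT_\delta}(\check\eta_t/t)^2w(t)\rmd t}{\int_{\calT_\delta}w(t)\rmd t}.
\]
They are standardized by $\sigma_n=\|\epsilon\alpha_0\|$ or by its estimate $\wh\sigma_n=\|(Y-\check g)\wh\alpha\|_n$.

\section{Theoretical properties of estimators and tests}\label{sec:theory}

\subsection{Assumptions}

Section~\ref{app:cited} recalls the hierarchical composition model $\calH$ and its smoothness index $\kappa$. With $d_u$ as in Assumption~\ref{ass:dgp} below, set
\[
\nu_n=n^{-\frac{\kappa}{2\kappa+1}}(\log n)^{\frac{6\kappa}{2\kappa+1}},\qquad \rho_n=\nu_n/h,\qquad \df=(\bar r d_u)^{1/2}/d .
\]
Our first three assumptions are contained in Assumptions~3.1--3.6 and A.1--A.5 of FWZ.

\begin{assumption}[Data generating process]\label{ass:dgp}
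\textup{(i)} The dimension $\bar r\ge r$ is fixed, $(\bF,X_j)\in[-b,b]^{r+1}$, $|\EE[Y\mid\bF,\bX]|\le M$, and $\EE\exp(\epsilon^2/C_\epsilon^2)\le2$ for a constant $C_\epsilon$.
\textup{(ii)} $\sum_{k,k'}|\EE u_ku_{k'}|\lesssim d_u$, the entries of $\bW$ are bounded, and the smallest singular value of $\bH$ is bounded away from zero.
\textup{(iii)} $\|\EE[Y\mid\bZ]-m_0(\bF,X_j)\|\lesssim\df$.
\end{assumption}

\begin{assumption}[Function classes and network scaling]\label{ass:class}
\textup{(i)} The function $m_0$ belongs to $\calH$ and is Lipschitz in $\bm f$, uniformly in $x$.
\textup{(ii)} The function $\alpha_0$ in \eqref{eq:riesz} exists, is bounded by $M$, and agrees with a member of $\calH$ on $[-c_bb,c_bb]^{\bar r}\times[-b,b]$. Here the constant $c_b$ satisfies $\PP(\|\bH\bF\|_\infty>c_bb/2)\le\df^2$.
\textup{(iii)} $Lk_0\asymp n^{\frac1{4\kappa+2}}(\log n)^{\frac{4\kappa-1}{2\kappa+1}}$.
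\end{assumption}

\begin{assumption}[Kernel and truncation]\label{ass:kernel}
The kernel $K$ is continuously differentiable, is supported on $[-1,1]$ and integrates to one, and $0<h\le b$. The function $\Psi$ and its first two derivatives are bounded, and $\Psi(s)=s$ near zero.
\end{assumption}

The last assumption collects what the proof in FWZ uses beyond its stated hypotheses.

\begin{assumption}[Implicit conditions]\label{ass:tacit}
\textup{(i)} $\sigma_n$ is bounded away from zero.
\textup{(ii)} The approximation bound in Fact~\ref{fact:approx} applies: $\calH$ is a fixed class in the sense of Section~\ref{app:cited}, and $\min(L,k_0)$ is at least a constant $c_0$ determined by that bound.
\textup{(iii)} $\|Dv\|\le Ch^{-1}\|v\|$ for all bounded measurable $v$.
\end{assumption}

Part~(i) is needed to divide by $\sigma_n$. For example, if $m_0=0$ and $\PP(\epsilon\ne0)=n^{-2}$, then with probability tending to one $\wh g=0$ is a minimizer and all three statistics vanish. Part~(ii) is the hypothesis of the approximation theorem that FWZ also invoke; it rules out, for instance, networks of width one.

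We call part~(iii) the \emph{design condition}. It holds if $X_j$ has a conditional density given $\tF$ with $p(x\mid\tf)\le Cp(x'\mid\tf)$ whenever $|x|\le b-h$ and $|x-x'|\le h$. This covers every conditional density that is bounded above and away from zero on $[-b,b]$. Indeed, the Cauchy--Schwarz inequality and the substitution $x'=x-ah$ then give
\begin{equation}\label{eq:shift}
h^2\|Dv\|^2\lesssim\int_{-1}^1\EE\big[v^2(\tF,X_j-ah)\,\ind\{|X_j|\le b-h\}\big]\rmd a\lesssim\|v\|^2 .
\end{equation}
The proof of Lemma~A.1 in FWZ takes the second step of \eqref{eq:shift} for an arbitrary law. That step can fail when a shift moves mass into a region of low density.

\subsection{Offset bounds for the two losses}

The errors of both estimators lie in $\calV=\{0\}\cup(\Fn-g_0)\cup(\Fn-\alpha_0)$, whose members are bounded by $2M$. Define the linear functionals
\[
A_n(v)=\Pn\{(Y-g_0)v\},\qquad B_n(v)=\Pn(Dv-\alpha_0v).
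\]

\begin{proposition}\label{prop:offset}
Suppose that Assumptions~\ref{ass:dgp} to~\ref{ass:tacit} hold and that $\df\lesssim\nu_n$. Then, uniformly in $v\in\calV$,
\begin{align}
|A_n(v)|&\le\tfrac14\|v\|_n^2+O_P(\nu_n^2),\label{eq:A}\\
|B_n(v)|&\le\tfrac14\|v\|_n^2+O_P(\rho_n^2),\label{eq:B}\\
h^2\|Dv\|_n^2&\le C\|v\|_n^2+O_P(\nu_n^2).\label{eq:D}
\end{align}
Inequality~\eqref{eq:A} does not require the design condition.
\end{proposition}

We prove this in Section~\ref{app:offset}. The noise is only assumed to be sub-Gaussian marginally, not conditionally on $\bZ$, which costs a factor $\log n$ in \eqref{eq:A}. We recover that factor by bounding covering numbers directly from the growth function, without passing through the VC dimension.

\subsection{Null distribution of the screening tests}

Let $\te=Y-\EE[Y\mid\bZ]$. Condition~\eqref{eq:rate} and conclusion~\eqref{eq:limits} below are those of Theorem~3.5 in FWZ.

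\begin{theorem}\label{thm:main}
Suppose that $H_0$ and Assumptions~\ref{ass:dgp} to~\ref{ass:tacit} hold, and that
\begin{equation}\label{eq:rate}
\df+h^{-2}(\nu_n^2+\df^2)=o(n^{-1/2}).\tag{$*$}
\end{equation}
Then $\wh\sigma_n-\sigma_n=o_P(1)$ and
\begin{equation}\label{eq:expansion}
\sup_{0<|t|\le T}\Big|\frac{\check\eta_t}{t}-\Pn(\te\alpha_0)\Big|=O_P(\df+\rho_n^2)=o_P(n^{-1/2}).
\end{equation}
Consequently, for both $s_n=\sigma_n$ and $s_n=\wh\sigma_n$, and for every $t\in\calT_\delta$,
\begin{equation}\label{eq:limits}
\frac{\sqrt n\,\check\eta_t}{t\,s_n}\to_dN(0,1),\qquad
\frac{\wh Z}{s_n}\to_d|N(0,1)|,\qquad
\frac{\wh\chi^2}{s_n^2}\to_d\chi_1^2 .
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:main}.

\subsection{The design condition cannot be dropped}

\begin{proposition}\label{prop:counter}
There is a sequence of models that satisfies $H_0$, condition~\eqref{eq:rate}, all other hypotheses listed in Theorem~3.5 of FWZ, and Assumption~\ref{ass:tacit}\textup{(i)--(ii)}, and in which $\wh Z/\sigma_n$ and $\wh Z/\wh\sigma_n$ tend to infinity in probability. This holds for every choice of the minimizers $\wh g$ and $\wh\alpha$.
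\end{proposition}

The construction is in Section~\ref{app:counter} and plays no part in the proof of Theorem~\ref{thm:main}. The network is forced to overfit on an interval of low density. This barely affects its $L_2(\PP)$ error, but smoothing carries the overfit into the derivative at neighbouring points of high density.

\section{Conclusion and further work}\label{sec:conclusion}

The null distribution of the screening tests follows from offset bounds on the noise terms of two quadratic losses, together with the normal equation of the update. We have not revisited the power analysis of FWZ or the exponential probability bounds in their intermediate results, since the theorem needs neither. In our counterexample the law of $(Y,X_j)$ changes with $n$. We do not know whether the tests can fail when this law is held fixed.

\appendix

\section{Definitions and cited results}\label{app:cited}

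Fix $l\in\mathbb N$, a bounded set $\calP\subset[1,\infty)\times\mathbb N$ and a constant $C_\calH$. A \emph{component} is a function of $q$ variables that is H\"older smooth of order $\beta$, for some $(\beta,q)\in\calP$. Its H\"older norm, over the arguments that arise from the bounded cubes used below, is at most $C_\calH$. Functions of level $0$ are coordinates, and a function of level $k$ is a component applied to functions of level $k-1$. The hierarchical composition model $\calH$ consists of the functions of level $l$, and $\kappa=\min_{(\beta,q)\in\calP}\beta/q$.

\begin{fact}[\citealp{FGZ24}, Proposition~3.4]\label{fact:approx}
For a fixed cube there is a constant $C$ with the following property. For all integers $L',k'\ge3$, each member of $\calH$ is within $C(L'k')^{-2\kappa}$, uniformly on the cube, of a ReLU network of depth at most $CL'\log L'$ and width at most $Ck'\log k'$.
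\end{fact}

The next fact is the ReLU case of the growth function bound in the theorem titled ``Main upper bound'' of \citet{BHLM19}.

\begin{fact}\label{fact:growth}
Consider a ReLU architecture with $U$ parameters and $\ell$ layers, counting the linear output unit. Connections may skip layers. On any $m\ge\ell U$ inputs $\bm x_1,\dots,\bm x_m$, its networks $f$ produce at most $(4em\ell)^{\ell U}$ vectors $(\ind\{f(\bm x_i)>0\})_{i\le m}$.
\end{fact}

\section{Preliminary proofs for Section~\ref{sec:theory}}\label{app:prelim}

Put $\gamma_n=(Lk_0)^2\log n/n$. By Assumption~\ref{ass:class}(iii), $\gamma_n\log n\asymp\nu_n^2$. The three lemmas of this section hold under Assumptions~\ref{ass:dgp} to~\ref{ass:kernel} and~\ref{ass:tacit}(ii). They do not use the design condition.

\subsection{Approximation and covering}

\begin{lemma}\label{lem:approx}
We have $\|g_0-m_0\|\lesssim\df$, and there are non-random $\wt g,\wt\alpha\in\Fn$ such that $\|\wt g-g_0\|+\|\wt\alpha-\alpha_0\|\lesssim\nu_n+\df$.
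\end{lemma}

\begin{proof}
This routine step is as in \citet{FG24} and FWZ. By Assumption~\ref{ass:dgp}(ii), the vector $\tF-\bH\bF=d^{-1}\bW^\top\bu$ has second moment $O(\df^2)$, and hence so does $\bH^\dagger\tF-\bF$. The first claim follows because $m_0$ is Lipschitz and $|m_0(\bF,X_j)|\le M$.

By Markov's inequality and Assumption~\ref{ass:class}(ii), we have $\bH^\dagger\tF\in[-2b,2b]^r$ and $\tF\in[-c_bb,c_bb]^{\bar r}$ outside an event of probability $O(\df^2)$. Apply Fact~\ref{fact:approx} to $m_0$ and $\alpha_0$ on the products of these cubes with $[-b,b]$, taking $L'\asymp L/\log L$ and $k'\asymp k_0/\log k_0$. The errors are at most $C(Lk_0/\log^2n)^{-2\kappa}\asymp\nu_n$. Absorb $\bH^\dagger$ into the first layer of the network for $m_0$, pad both networks to depth $L$ and width $k_0$, and apply $T_M$. On the exceptional event the errors are at most $2M$.
\end{proof}

\begin{lemma}\label{lem:net}
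For every probability measure $Q$ on $\RR^{\bar r+1}$, the class $\calV$ contains a $1/n$-net in $L_2(Q)$ with at most $\exp(Cn\gamma_n)$ elements.
\end{lemma}

\begin{proof}
It suffices to treat $\Fn$, and we use the sampling argument of \citet{D78}. Apply Fact~\ref{fact:growth} to the networks $(\bz,y)\mapsto f(\bz)-y$, for which $\ell=L+1$ and $U\lesssim Lk_0^2$. On any $n^3$ pairs $(\bz_i,y_i)$ with $|y_i|<M$, the functions $g\in\Fn$ thus produce at most $N$ vectors $(\ind\{g(\bz_i)>y_i\})_i$, for an integer $N$ with $\log N\lesssim n\gamma_n=o(n)$.

Suppose that $N+1$ members of $\Fn$ are pairwise more than $1/n$ apart in $L_2(Q)$. Draw the pairs independently from $Q\times\mathrm{Unif}(-M,M)$. One pair distinguishes two of these members $g,g'$ with probability $Q|g-g'|/(2M)\ge(2Mn)^{-2}$. The probability that some two are never distinguished is therefore at most $(N+1)^2\exp\{-n/(4M^2)\}<1$. This contradicts the bound $N$. So a maximal $1/n$-separated subset, which is a net, has at most $N$ elements.
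\end{proof}

\subsection{The offset inequality and the proof of Proposition~\ref{prop:offset}}\label{app:offset}

The following lemma is our only empirical process bound. It combines symmetrization of a shifted process, as in \citet{ZH18}, with the finite-class offset bound of \citet{LRS15}.

\begin{lemma}\label{lem:offset}
Let $\phi_v$, $v\in\calV$, be functions of one observation such that $\phi_0=0$ and
\begin{equation}\label{eq:lip}
(\phi_v-\phi_{v'})^2\le C\Big\{(1+\te^{\,2})(v-v')^2(\bZ)+\int_{-1}^1(v-v')^2(\tF,X_j-ah)\rmd a\Big\}.
\end{equation}
Then for any non-random $\lambda=\lambda_n\in(0,1]$, uniformly in $v\in\calV$,
\begin{equation}\label{eq:offset}
|(\Pn-\PP)\phi_v|\le\lambda(\Pn+\PP)\phi_v^2+O_P(\gamma_n/\lambda).
\end{equation}
If moreover $0\le\phi_v\le C$, then uniformly in $v\in\calV$,
\begin{equation}\label{eq:compare}
\Pn\phi_v\le2\PP\phi_v+O_P(\gamma_n)\quad\text{and}\quad\PP\phi_v\le2\Pn\phi_v+O_P(\gamma_n).
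\end{equation}
\end{lemma}

\begin{proof}
Denote the observations by $O_i$. Let $O_i'$ be an independent copy of the sample, with empirical law $\Pn'$, and let $\xi_i$ be independent fair signs. Put $Q=(\Pn+\Pn')/2$ and $R\phi=n^{-1}\sum_i\xi_i\{\phi(O_i)-\phi(O_i')\}$. Exchanging $O_i$ and $O_i'$ leaves $Q$ unchanged, so Jensen's inequality and symmetry give
\begin{equation}\label{eq:symm}
\EE\sup_v\big\{|(\Pn-\PP)\phi_v|-\lambda(\Pn+\PP)\phi_v^2\big\}\le\EE\sup_v\big\{|R\phi_v|-2\lambda Q\phi_v^2\big\}.
\end{equation}

Condition on both samples. The $Q$-integral of the right side of \eqref{eq:lip} is the integral of $(v-v')^2$ against a measure of total mass $C\,Q(3+\te^{\,2})$. Apply Lemma~\ref{lem:net} to this measure, normalized. We obtain a set of $N\le\exp(Cn\gamma_n)$ functions $\psi$ that is a $\zeta$-net of $\{\phi_v\}$ in $L_2(Q)$, where $\zeta^2=C\,Q(3+\te^{\,2})/n^2$. If $\psi$ is within $\zeta$ of $\phi_v$, then $|R(\phi_v-\psi)|\le2\zeta$ and $Q\psi^2\le2Q\phi_v^2+2\zeta^2$. Hence
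\[
|R\phi_v|-2\lambda Q\phi_v^2\le|R\psi|-\lambda Q\psi^2+2\zeta+2\zeta^2 .
\]
Since $\cosh s\le\exp(s^2/2)$, each $\psi$ satisfies
\[
\EE_\xi\exp\Big(\pm\frac{\lambda n}2R\psi\Big)\le\exp\Big(\frac{\lambda^2}8\sum_i\{\psi(O_i)-\psi(O_i')\}^2\Big)\le\exp\Big(\frac{\lambda n}2\,\lambda Q\psi^2\Big).
\]
Bounding a maximum of exponentials by their sum and using Jensen's inequality, we get
\[
\EE_\xi\max_\psi\big\{|R\psi|-\lambda Q\psi^2\big\}\le\frac{2\log(2N)}{\lambda n}.
\]
As $\EE\zeta^2\lesssim n^{-2}$, both sides of \eqref{eq:symm} are at most $C\gamma_n/\lambda$. The supremum on the left is non-negative because $\phi_0=0$, so Markov's inequality gives \eqref{eq:offset}. For \eqref{eq:compare}, take a constant $\lambda$ with $\lambda\phi_v\le1/3$ and rearrange.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:offset}]
By the Cauchy--Schwarz inequality, $(hDv)^2(\bZ)\lesssim\int_{-1}^1v^2(\tF,X_j-ah)\rmd a$. Since $\calV$ is uniformly bounded and $h\le b$, each of the four families
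\[
v^2,\qquad(hDv)^2,\qquad h(Dv-\alpha_0v),\qquad\te v
\]
satisfies \eqref{eq:lip}. Apply \eqref{eq:compare} to $(hDv)^2$, then the design condition, and then \eqref{eq:compare} to $v^2$. This yields
\begin{equation}\label{eq:norms}
(\Pn+\PP)\{v^2+(hDv)^2\}\le C\|v\|_n^2+O_P(\gamma_n),
\end{equation}
which contains \eqref{eq:D}.

The third family has mean zero by \eqref{eq:riesz}. So \eqref{eq:offset} with $\lambda=ch$, together with \eqref{eq:norms}, gives $h|B_n(v)|\le cCh\|v\|_n^2+O_P(\gamma_n/h)$. Taking $c$ small proves \eqref{eq:B}.

The fourth family has mean zero by the definition of $\te$. Since $|\te-\epsilon|\le2M$, the variable $\te$ is sub-Gaussian, and $\PP(\te^{\,2}\ind\{\te^{\,2}>\tau\})\le1/n$ for some $\tau\asymp\log n$. Now $(\te v)^2\le\tau v^2+4M^2\te^{\,2}\ind\{\te^{\,2}>\tau\}$, so \eqref{eq:compare} for $v^2$ gives
\[
(\Pn+\PP)(\te v)^2\le3\tau\|v\|_n^2+O_P(\tau\gamma_n).
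\]
By \eqref{eq:offset} with $\lambda=1/(24\tau)$, we obtain $|\Pn(\te v)|\le\frac18\|v\|_n^2+O_P(\nu_n^2)$. Finally, $Y-g_0=\te+\Delta$ with $\Delta=\EE[Y\mid\bZ]-g_0$, and
\begin{equation}\label{eq:Delta}
\|\Delta\|_n=O_P(\df)
\end{equation}
by Assumption~\ref{ass:dgp}(iii), Lemma~\ref{lem:approx} and Markov's inequality. Adding $|\Pn(\Delta v)|\le\frac18\|v\|_n^2+2\|\Delta\|_n^2$ proves \eqref{eq:A}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\wh e=\wh g-g_0$, $\wh a=\wh\alpha-\alpha_0$ and $\check e=\check g-g_0=\wh e+\wh\delta\wh\alpha$. By \eqref{eq:rate} and $h\le b$, we have $\df+\rho_n^2=o(n^{-1/2})$ and $n^{-1/2}\le\nu_n\lesssim\rho_n$. Under $H_0$ the function $g_0$ does not depend on $x$. Since $\int\dot K=0$, it follows that $Dg_0=0$.

\medskip\noindent\textbf{Step 1: Rates.}
Up to terms free of $v$, the regression loss at $g_0+v$ is $\|v\|_n^2-2A_n(v)$, and the score loss at $\alpha_0+v$ is $\|v\|_n^2-2B_n(v)$. Compare $\wh g$ with $\wt g$ and $\wh\alpha$ with $\wt\alpha$, applying \eqref{eq:A} or \eqref{eq:B} on both sides:
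\[
\tfrac12\|\wh e\|_n^2\le\tfrac32\|\wt g-g_0\|_n^2+O_P(\nu_n^2),\qquad
\tfrac12\|\wh a\|_n^2\le\tfrac32\|\wt\alpha-\alpha_0\|_n^2+O_P(\rho_n^2).
\]
By Lemma~\ref{lem:approx} and Markov's inequality, $\|\wh e\|_n=O_P(\nu_n)$ and $\|\wh a\|_n=O_P(\rho_n)$. Substituting both errors back into Proposition~\ref{prop:offset} gives
\begin{equation}\label{eq:cross}
|A_n(\wh a)|+|B_n(\wh e)|+|B_n(\wh a)|+\|D\wh e\|_n^2=O_P(\rho_n^2).
\end{equation}

\medskip\noindent\textbf{Step 2: The update is small.}
By Chebyshev's inequality, \eqref{eq:Delta} and \eqref{eq:riesz},
\begin{equation}\label{eq:fixed}
A_n(\alpha_0)=\Pn(\te\alpha_0)+O_P(\df)=O_P(n^{-1/2}),\qquad B_n(\alpha_0)=O_P(h^{-1}n^{-1/2})=O_P(\rho_n).
\end{equation}
Since $\sigma_n^2\le M\|\epsilon^2\|\,\|\alpha_0\|$, the norm $\|\alpha_0\|$ is bounded away from zero. Also $\|\wh\alpha\|_n=\|\alpha_0\|+o_P(1)$. Therefore
\begin{equation}\label{eq:delta}
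\wh\delta=\frac{A_n(\alpha_0)+A_n(\wh a)-\langle\wh e,\wh\alpha\rangle_n}{\|\wh\alpha\|_n^2}=O_P(\nu_n).
\end{equation}
We have $|\wh\alpha|\le M$, $|D\wh\alpha|\le C/h$ and $B_n(\wh\alpha)=B_n(\alpha_0)+B_n(\wh a)=O_P(\rho_n)$. By linearity, $\check e$ thus inherits the bounds for $\wh e$:
\begin{equation}\label{eq:check}
\|\check e\|_n=O_P(\nu_n),\qquad\|D\check e\|_n=O_P(\rho_n),\qquad B_n(\check e)=O_P(\rho_n^2).
\end{equation}

\medskip\noindent\textbf{Step 3: The expansion.}
The update \eqref{eq:update} makes $\langle Y-\check g,\wh\alpha\rangle_n=0$, that is, $\langle\wh\alpha,\check e\rangle_n=A_n(\wh\alpha)$. As $D\check g=D\check e$ and $\alpha_0=\wh\alpha-\wh a$, we have the exact identity
\[
\Pn D\check g=\langle\alpha_0,\check e\rangle_n+B_n(\check e)=A_n(\alpha_0)+A_n(\wh a)+B_n(\check e)-\langle\wh a,\check e\rangle_n .
\]
The last three terms are $O_P(\rho_n^2)$ by \eqref{eq:cross}, \eqref{eq:check} and the Cauchy--Schwarz inequality.

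The function $s\mapsto(e^{t\Psi(s)}-1)/t$ has value $0$ and slope $1$ at zero. Its second derivative $(\ddot\Psi+t\dot\Psi^2)e^{t\Psi}$ is bounded uniformly over $0<|t|\le T$. Taylor's theorem gives
\[
\sup_{0<|t|\le T}\big|\check\eta_t/t-\Pn D\check g\big|\le C\|D\check e\|_n^2=O_P(\rho_n^2).
\]
The last two displays and \eqref{eq:fixed} prove \eqref{eq:expansion}.

\medskip\noindent\textbf{Step 4: Variance and limits.}
We have $(Y-\check g)\wh\alpha-\epsilon\alpha_0=\epsilon\wh a+(m_0-g_0-\check e)\wh\alpha$. The first term satisfies $\|\epsilon\wh a\|_n^2\le2M\|\epsilon^2\|_n\|\wh a\|_n=o_P(1)$, and the second has empirical norm $O_P(\nu_n)$. Hence $\wh\sigma_n=\|\epsilon\alpha_0\|_n+o_P(1)=\sigma_n+o_P(1)$, the last step by Chebyshev's inequality. Since $\sigma_n$ is bounded away from zero, $\wh\sigma_n/\sigma_n\to1$ in probability.

The variable $\te\alpha_0$ is centered and has bounded fourth moment. Its standard deviation is $\sigma_n+O(\df)$ by Assumption~\ref{ass:dgp}(iii). By Lyapunov's theorem, $S_n=\sqrt n\,\Pn(\te\alpha_0)/\sigma_n\to_dN(0,1)$. By \eqref{eq:expansion}, the three ratios in \eqref{eq:limits} differ from $S_n$, $|S_n|$ and $S_n^2$, respectively, by $o_P(1)$. \qed

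\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\subsection{The model}

Take $r=\bar r=1$, $h=1$, $b=7/4$ and $K(a)=(1+\cos\pi a)/2$ on $[-1,1]$. Let $J=[-1/4,1/4]$ and $J^c=[-b,b]\setminus J$. Fix an even Lipschitz function $\psi\ge0$ that equals $1$ on $J$ and satisfies $\int_{-3/4}^{3/4}\psi(x)\cos(\pi x)\rmd x=0$. Such a function exists because the cosine is negative for $1/2<|x|<3/4$.

Let $F$, $X_j$ and $\xi$ be independent, where $F$ is uniform on $[-b,b]$, $\xi$ is a fair sign, and $X_j$ has density $p\propto\ind_{J^c}+n^{-1/2}\psi$ on $[-b,b]$. Set
\[
Y=M+\epsilon,\qquad\epsilon=\xi\ \text{ if }X_j\in J^c,\qquad\epsilon=\xi\sqrt{\log n}\ \text{ if }X_j\in J .
\]
Then $m_0=g_0=M$, so $H_0$ holds, and $\EE\exp(\epsilon^2/4)\le e^{1/4}+O(n^{-1/4})\le2$. Take $d=n$ and $X_k=F$ for $k\ne j$, so that only $u_j=X_j$ is non-zero. Let $\bW$ have $j$-th entry $0$ and all other entries $d/(d-1)$. Then $\bH=1$, $\tF=F$ and $\te=\epsilon$. We may take $d_u=1$, $\df=1/n$ and $c_b=2$.

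By Fubini's theorem, \eqref{eq:riesz} holds with $\alpha_0(f,z)=G(z)/p(z)$ for $|z|\le b$, where
\[
G(z)=\int_{-3/4}^{3/4}\dot K(x-z)p(x)\rmd x .
\]
For $z\in J$ we have $\dot K(x-z)=-\frac\pi2\sin\pi(x-z)$ over the whole range of integration. On that range $p$ is orthogonal to $\sin\pi x$ by symmetry. It is orthogonal to $\cos\pi x$ by the choice of $\psi$ and because $\int_{1/4}^{3/4}\cos\pi x\rmd x=0$. So $G=0$ on $J$. Moreover $G$ is Lipschitz, and on $J^c$ the density $p$ is Lipschitz and bounded away from zero, all uniformly in $n$. Hence $\alpha_0$ is bounded and Lipschitz uniformly in $n$. Taking $v(f,x)=x$ on $[-b,b]$ in \eqref{eq:riesz} shows that $\sigma_n\ge\|\alpha_0\|\ge\PP(|X_j|\le3/4)/b\ge c$.

Choose a constant $M\ge\max(1,\sup|\alpha_0|)$, and let $\Psi$ be the identity on $[-4M,4M]$. Take $\calP=\{(1,1)\}$, so that $\kappa=1$. Let $L\ge\max(c_0,2)$ be fixed and let $k_0=\lceil n^{1/6}\log n\rceil$. Then $\nu_n=n^{-1/3}\log^2n$ and $\gamma_n\asymp n^{-2/3}\log^3n$.

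We have now verified \eqref{eq:rate} and all of our assumptions except the design condition. That condition fails, since $v=\ind_J(x)$ has $\|v\|\asymp n^{-1/4}$ and $\|Dv\|\asymp1$. The remaining hypotheses of FWZ are immediate. Namely, $\bX$, $\bH$ and $\partial m_0/\partial x$ are bounded, $h\ge1/(\sqrt n\nu_n)$, $\df+\nu_n/h\to0$, and under $H_0$ their class of $t$-dependent scores is the single function $\alpha_0$.

\subsection{Divergence of the statistic}

We keep the notation of Section~\ref{app:main}. All claims below hold with probability tending to one.

\medskip\noindent\textbf{Step 1: A network that fits the noise.}
As in the lower bounds of \citet{FGZ24}, we exhibit a network with smaller loss than the truth. The number of observations with $X_j\in J$ is of order $\sqrt n$. Sort them by $X_j$ and cut them into consecutive blocks of size $s=\lceil(\log n)^2/40\rceil$. Call a block \emph{low} if its average noise is at most $-1$.

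The mean of $s$ fair signs takes each attainable value $\theta$ with probability at least $(s+1)^{-2}e^{-s\theta^2}$. This is Theorem~11.1.4 of \citet{CT06}, with the relative entropy bounded by $\theta^2$. Choosing an attainable $\theta$ with $-2\le\theta\sqrt{\log n}\le-1$ shows that a block is low with probability at least $n^{-1/10-o(1)}$. The blocks are independent given the design, so at least $n^{2/5-o(1)}$ of them are low. Select $\lfloor k_0^2/30\rfloor=n^{1/3+o(1)}$ low blocks.

There is a continuous piecewise linear function of $x$, with at most four breakpoints per selected block, that equals $M-1$ on these blocks and $M$ at all other observations. By Theorem~3.1 of \citet{DDFHP22}, two hidden layers of width $k_0\ge8$ represent, on a compact interval, every continuous piecewise linear function with at most $(k_0-2)\lfloor(k_0-2)/6\rfloor$ breakpoints. Our function is therefore realized in $\Fn$. Each selected block lowers the residual sum of squares by at least $s$, compared with the constant $M$. By the definition of $\wh g$,
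\begin{equation}\label{eq:gain}
2A_n(\wh e)-\|\wh e\|_n^2\ge(s\lfloor k_0^2/30\rfloor-1)/n\ge c\gamma_n\log n .
\end{equation}

\medskip\noindent\textbf{Step 2: The fit is poor on $J$.}
Apply \eqref{eq:offset} to $\phi_v=\epsilon v\ind_{J^c}$ with $\lambda=1/6$, and \eqref{eq:compare} to $v^2$. This gives $2|\Pn(\epsilon\wh e\,\ind_{J^c})|\le\|\wh e\|_n^2+O_P(\gamma_n)$. By \eqref{eq:gain}, it follows that $\Pn(|\wh e|\ind_J)\ge c\gamma_n\sqrt{\log n}$. Then \eqref{eq:compare} for $|v|\ind_J$ gives $\PP(|\wh e|\ind_J)\ge n^{-2/3}$.

On the other hand, the rate $\|\wh e\|_n=O_P(\nu_n)$ used only \eqref{eq:A} and Lemma~\ref{lem:approx}, so it still holds. By \eqref{eq:compare}, $\|\wh e\|=O_P(\nu_n)$. Since $p\asymp n^{-1/2}$ on $J$ and $p\asymp1$ on $J^c$,
\[
\int_{-b}^b\!\int_J|\wh e(f,z)|\rmd z\rmd f\ge cn^{-1/6},\qquad\int_{-b}^b\!\int_{J^c}|\wh e(f,z)|\rmd z\rmd f=O_P(\nu_n).
\]

\medskip\noindent\textbf{Step 3: The smoothed derivative is large.}
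Truncation at $M$ forces $\wh e\le0$. For $x\in[3/8,5/8]$ and $z\in J$ we have $\dot K(x-z)\le-c$. So for such $x$,
\[
D\wh e(f,x)=\int\wh e(f,z)\dot K(x-z)\rmd z\ge c\int_J|\wh e(f,z)|\rmd z-C\int_{J^c}|\wh e(f,z)|\rmd z .
\]
Integrating over $f$ and these $x$ gives $\|D\wh e\|\ge cn^{-1/6}$. By \eqref{eq:compare}, $\|D\wh e\|_n\ge cn^{-1/6}$.

The update does not change this. Taking $\phi_v=Dv-\alpha_0v$ and $\lambda=\nu_n$ in \eqref{eq:offset} gives $\sup_v|B_n(v)|=O_P(\nu_n)$. Comparing $\wh\alpha$ with $\wt\alpha$ then gives $\|\wh a\|_n^2=O_P(\nu_n)$, and so $A_n(\wh a)=O_P(\nu_n)$ by \eqref{eq:A}. Thus \eqref{eq:delta} still holds. Consequently $\|D\check g\|_n\ge cn^{-1/6}$, and $|D\check g|\le4M$ because $|\check g|\le2M$ and $\int|\dot K|=2$. It follows that
\[
\check\eta_T+\check\eta_{-T}=2\Pn\{\cosh(T\,D\check g)-1\}\ge T^2\|D\check g\|_n^2\ge cn^{-1/3}.
\]
Hence $\wh Z\ge cn^{1/6}$, whereas $\sigma_n=O(1)$ and $\wh\sigma_n=O_P(1)$. \qed

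\end{document}
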